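# A Square-Root Law for Tuning Arbitrary Variable Selection Methods in the Normal Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable selection method produces a path of candidate models, and tuning must pick one of them. We study how much accuracy is lost in this step, in the linear model with a fixed design and normal errors of unknown variance. The method is any algorithm that lists at most $N$ models, and $\delta$ is the probability that its list misses the true model. We build a confidence set of models by rerunning the algorithm on slightly rotated residuals, and we select its sparsest member. At level $1-\alpha$, the probability of a wrong selection is at most $\alpha+N^2\delta/\alpha$, up to constant and logarithmic factors in the second term. The result assumes that the number $q$ of true predictors satisfies $q\log(p+1)=O(n)$. It also assumes that $n/(q+1)$ and the squared separation of the true model exceed a constant multiple of $\log^3(eN/\alpha)$. The benchmark $\delta$ refers to the same sample size and the same noise level.

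When $\alpha$ is matched to $\delta$, the bound is $N\sqrt\delta$ up to such factors. We prove that no procedure can improve the exponent $1/2$, and that some power of $N$ is unavoidable. We also prove that rules that use only the data and the realized list, including information criteria, cannot have a guarantee of this form.

**Keywords:** Confidence set, Oracle inequality, Penalized regression, Rotation test, Tuning parameter, Variable selection

## 1 Introduction

The LASSO (Tibshirani, 1996), SCAD (Fan and Li, 2001), the adaptive LASSO (Zou, 2006) and stepwise regression all return a sequence of models. Their theory typically shows that the true model appears in this sequence with high probability. The user must still find it, and the tuning parameter that gives it depends on unknown quantities.

Gunes and Bondell (2012) proposed to follow the sequence until it first meets a confidence region of a stated level. For the adaptive LASSO with a fixed number of predictors, they proved selection consistency when the level tends to one at a suitable rate. Their work suggests a general question. Can tuning by a confidence level find the true model whenever the path contains it, whatever method produced the path?

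Existing results require more than success of the path. High-dimensional information criteria (Chen and Chen, 2008; Wang et al., 2009; Fan and Tang, 2013) use a penalty large enough to cover a search over all small models, and the signal must overcome that penalty. With normal errors, for example, Fan and Tang take a penalty of larger order than $\log p$. Zhang et al. (2026) use a descriptive complexity of the predictors, and Sardy et al. (2026) calibrate a particular penalized criterion under pure noise. Chichignoud et al. (2016) match an oracle bound for the LASSO up to a constant factor, under a condition on the design.

General methods can be handled by dividing the sample (Wasserman and Roeder, 2009; Sun et al., 2013) or by adding noise to it (Rasines and Young, 2023). The method must then succeed with less information than is actually available. The passage from list decoding to unique decoding in coding theory also involves a change of noise level (Pernice et al., 2025).

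A simple case shows the difficulty. Suppose that there are a million orthonormal predictors, and that the list consists of the null model and one predictor whose $z$ statistic is 5. If that predictor was named in advance, the evidence for it is overwhelming. If it was the best of the million, a value this large arises about 44% of the time from noise alone. Practical methods lie between these extremes, at a point that depends on both the algorithm and the design.

We let the algorithm reveal that point by running it again on perturbed data. The resulting rule has three features. First, it needs no knowledge of the algorithm or of the error variance. Second, its error probability is bounded in terms of the probability that the list misses the truth in the same experiment. The separation that this requires is governed by the length of the list and the confidence level, provided that $q\log(p+1)=O(n)$ and $n/(q+1)$ is large. Third, the loss is a square root, and this exponent is the best possible. To our knowledge, neither the upper nor the lower bound was known.

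Several ingredients have a history. Rotating a residual while holding the sufficient statistics fixed is the basis of rotation tests (Langsrud, 2005; Shah and Bühlmann, 2018). Tests based on small moves that preserve a null distribution appear in Besag and Clifford (1989) and Chikina et al. (2017). Luo et al. (2006) and Meinshausen and Bühlmann (2010) rerun a selector on perturbed data, and Ferrari and Yang (2015) study confidence sets of models. Bounding each error by a fraction of a selection probability, and then summing, is familiar from selective inference and rank verification (Lee et al., 2016; Sood, 2025).

Section 2 describes the rule and its confidence property. Section 3 gives the selection theory, and Section 4 gives the lower bounds. Section 5 treats estimation after selection, and Section 6 is a discussion. Proofs are in the Appendix.

## 2 Tuning via Confidence Sets of Models

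### 2.1 The approach

Consider the model

$$Y=X\beta+\sigma Z,\qquad Z\sim N_n(0,I),$$

where $X$ is any fixed $n\times p$ matrix and $\sigma>0$ is unknown. Let $S=\{j:\beta_j\ne0\}$ and $q=|S|$. For a model $T\subset\{1,\dots,p\}$, let $P_T$ be the projection onto the span of the columns of $X_T$.

A *method* is a measurable map that assigns to each $y\in\mathbb R^n$ a list $\mathcal M(y)$ of at most $N$ models. It may depend on $X$. The list could hold the models selected on a grid of penalty values, the first steps of forward selection, or the outputs of several unrelated procedures. Put

$$\delta=P\{S\notin\mathcal M(Y)\}.$$

An oracle that knew $S$, but had to choose from the list, would err with probability $\delta$.

Choose $\alpha\in(0,1)$ and an accuracy constant $\varepsilon\in(0,1/20]$, and set

$$a=\frac1{1-10\varepsilon}\log\frac{100N}{\alpha\varepsilon^2},\qquad \gamma=\varepsilon e^{-(1+3\varepsilon)a}.\tag{1}$$

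We test a model $T$ against a rival $R$ as follows. Let $W$ be the column space of $(I-P_T)X_R$, and define

$$d=\dim W,\qquad m=n-\operatorname{rank}X_T,\qquad v=\sqrt{\frac{2a}m},\qquad x_0=\frac1\varepsilon\sqrt{\frac{2(d+a)}m}.$$

The pair $(T,R)$ is *comparable* if $d\ge1$ and $x_0\le1/2$. Only comparable pairs are tested.

Write the residual $(I-P_T)y$ as $\rho\omega$, where $\rho>0$ and $\|\omega\|=1$, and put

$$x=\|P_W\omega\|,\qquad z=\sqrt{1-x^2},\qquad \psi=\psi(y)=\frac{vz}{\max(x,x_0)}.$$

Thus $x^2$ is the partial coefficient of determination for adding $R$ to $T$. We ignore the null set on which the residual vanishes or $x\in\{0,1\}$.

Draw $U$ uniformly from the unit vectors orthogonal to $\omega$ and to the columns of $X_T$. Independently, draw $s$ uniformly from $[(1-\varepsilon)\psi,\psi]$. The perturbed response is

$$y_s=P_Ty+\rho(\omega\cos s+U\sin s).\tag{2}$$

Under model $T$, it has the same fitted values and the same residual sum of squares as $y$.

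Let $A=A(y,U)$ be the inner product of $U$ with the unit vector

$$\frac xz(\omega-P_W\omega)-\frac zxP_W\omega,$$

which is orthogonal to $\omega$ and points away from $W$. Call $U$ *sideways* if $|A|\le\varepsilon v$. With probabilities taken over $(U,s)$, define

$$\pi_0(y)=P\{T\notin\mathcal M(y_s)\},\qquad \pi_1(y)=P\{R\in\mathcal M(y_s)\mid U\text{ is sideways}\}.$$

We say that $R$ *rejects* $T$ if, at the observed response,

$$\pi_0>\gamma/4\qquad\text{or}\qquad\{x\ge x_0\ \text{ and }\ \pi_1\ge1/4\}.\tag{3}$$

In the first case $T$ is too fragile. In the second, the rival improves the fit and often survives a perturbation that works against it.

The confidence set $\mathcal C$ consists of the models in $\mathcal M(Y)$ that are not rejected by any rival in $\mathcal M(Y)$. The selected model $\hat S$ is a smallest member of $\mathcal C$, with ties broken in a fixed order. If $\mathcal C$ is empty, we take the null model.

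### 2.2 Confidence Level

The bounds below use the quantity

$$\Lambda=60\,\varepsilon^{-2}e^{(1+10\varepsilon)a}=\frac{60}{\varepsilon^2}\left(\frac{100N}{\alpha\varepsilon^2}\right)^{(1+10\varepsilon)/(1-10\varepsilon)}.$$

**Theorem 1.** *Coverage: For every design, every method, and all $\beta$ and $\sigma$,*

$$P(S\notin\mathcal C)\le\alpha/2+a\Lambda\delta.$$

*The same bound therefore holds for $P(|\hat S|>q)$.*

In particular, suppose that the method always lists the null model and that $\beta=0$. Then $\delta=0$, and the probability of selecting any predictor is at most $\alpha$. This is the Type I error property of Gunes and Bondell (2012), without the restriction $p<n$.

### 2.3 Computation

The two probabilities in (3) can be replaced by frequencies from $B$ independent perturbations each. This adds at most $2N^2e^{-B\gamma/24}$ to the bounds in Theorems 1 and 2, as shown in Appendix A.4. For fixed $\varepsilon$, the number of runs of the method needed to make this term smaller than $\alpha$ is polynomial in $N/\alpha$. It does not otherwise depend on $n$ or $p$.

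### 2.4 Simple Example

The following informal calculation is not used in the proofs. Return to the orthonormal design of Section 1, with $T=\emptyset$ and $R=\{j\}$. Suppose that the test statistic $t$ of predictor $j$ is large, but small compared with $\sqrt n$. A sideways perturbation lowers $t$ by about $a/t$, which multiplies its $p$-value by about $e^a$.

A predictor that was named in advance stays on the list, and so it rejects the null model. A predictor that won a search among noise variables leads the runner-up by an amount of order $1/t$. It usually loses its place, and so the null model is retained. The rule adjusts for the extent of the search without being told what it was.

## 3 Selection Theory

We measure identifiability by a version of the degree of separation of Shen et al. (2012),

$$\Delta^2=\min_{T\ne S,\ |T|\le q}\frac{\|(I-P_T)X\beta\|^2}{\sigma^2\,|S\setminus T|},$$

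with $\Delta=\infty$ when $\beta=0$. In an orthonormal design, $\Delta$ is the smallest nonzero $|\beta_j|/\sigma$.

**Theorem 2.** *Oracle Inequality for Selection: Suppose that*

$$n\ge9\varepsilon^{-2}(q+a)\qquad\text{and}\qquad\Delta^2\ge120\,\varepsilon^{-2}(p+1)^{3q/n}\,a.\tag{4}$$

*Then, for every method that lists at most $N$ models,*

$$P(\hat S\ne S)\le\alpha+(N+a)\Lambda\delta.\tag{5}$$

The factor $(p+1)^{3q/n}$ is bounded when $q\log(p+1)=O(n)$. For fixed $\varepsilon$, the requirement on $\Delta^2$ is then of order $\log(eN/\alpha)$. For $N\ge2$ and small $\alpha$, this order is needed even to choose among $N$ fixed orthonormal predictors, by Fano's inequality and the two-point testing bound.

Letting $\varepsilon$ decrease slowly gives the law in the title.

**Corollary 1.** *Square-Root Law: Let $\ell=\log(eN/\alpha)$ and $\varepsilon=1/(20\ell)$. There is an absolute constant $C$ such that, if $n\ge C\ell^2(q+\ell)$ and $\Delta^2\ge C\ell^3(p+1)^{3q/n}$, then*

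$$P(\hat S\ne S)\le\alpha+C\ell^5\,\frac{N^2\delta}\alpha.$$

*If also $\delta\le\delta_0$ for some $\delta_0\in(0,N^{-2})$, and $\alpha=N\sqrt{\delta_0}$, then*

$$P(\hat S\ne S)\le(C+1)\,N\sqrt{\delta_0}\,\log^5(e/\delta_0).$$

In the next statement the design, the parameters and the method may all change with $n$.

**Corollary 2.** *Variable Selection Consistency: Fix $\eta>0$ and take $\varepsilon=\min(1/20,\eta/41)$. Suppose that $q=o(n)$, $q\log(p+1)=O(n)$,*

$$\log(eN/\alpha_n)=o\{\min(n,\Delta^2)\},\qquad\text{and}\qquad N(N/\alpha_n)^{1+\eta}\,\delta\to0.$$

*Then $P(\hat S\ne S)\le\alpha_n+o(1)$. In particular, selection is consistent if $\alpha_n\to0$.*

Two cases illustrate the corollary, under its conditions on $q$.

First, let the list hold the outputs of a fixed number of selection procedures, and let $\Delta\to\infty$. Suppose that one of the procedures is consistent, at however slow a rate. At a fixed level, the limiting error probability of $\hat S$ is then at most $\alpha$. It is zero if $\alpha_n\to0$ slowly enough. We do not need to know which procedure succeeds.

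Second, let $p\to\infty$ and $q\ge1$, and run a penalized method on a grid of $N=p^{o(1)}$ values. Suppose that $\delta\le p^{-c}$ and $\Delta^2\ge c\log p$ for some $c>0$, which may be arbitrarily small. Then $\alpha_n=1/\log p$ gives consistency. In this regime, tuning does not increase the leading constant in the signal strength or the sample size that the method needs.

## 4 Limits of Tuning

The next theorem applies to all selection procedures, including those that know $\sigma$ and are free to ignore the list.

**Theorem 3.** *Lower Bounds: Let $X$ have $p$ orthonormal columns, with $n=p^2$ and $\sigma=1$. In each part below there is a sequence $\Delta_p\to\infty$ for which the statement holds for all large $p$.*

*(a) Fix $\tau\in(0,1)$. There is a method with $N=2$ such that $\delta\le\tau^2\{2+\log(1/\tau)\}$ for every $\beta\in\{0,\Delta_p\}^p$. Yet every selection procedure errs with probability at least $\tau/2$ for some such $\beta$.*

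*(b) Fix $N$. There is a method listing $N$ models such that $\delta\le11N^{-1/5}$ for every $\beta\in\{0,\Delta_p\}^p$. Yet every selection procedure errs with probability at least $1/2$ for some such $\beta$.*

These examples satisfy (4) for any fixed $\alpha$ and $\varepsilon$ once $p$ is large. Part (a) forces an error of order $\sqrt{\delta/\log(1/\delta)}$, so the dependence on $\delta$ in Corollary 1 is optimal up to logarithmic factors. Part (b) shows that the factor $N$ cannot be replaced by a power of $\log N$.

It is also necessary to use the algorithm itself. Call a rule *passive* if it depends only on $X$, $Y$ and the realized list $\mathcal M(Y)$. Information criteria evaluated at least squares refits are passive. So is the rule that takes the smallest listed model meeting the usual confidence ellipsoid.

**Theorem 4.** *Passive Rules: Let $X$ have $p$ orthonormal columns, let $\sigma=1$, and let $D>0$. For every passive rule, there are a method with $N=2$ and a vector $\beta$ for which $\delta=0$ and the rule errs with probability at least*

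$$\frac12-\frac{e^{D^2/2}}{4\sqrt p}.$$

*The vector $\beta$ is either zero or has a single nonzero entry, equal to $D$.*

On these problems a passive rule needs $D^2$ of order $\log p$. By Theorem 2, for large $n$ the proposed rule errs with probability at most $\alpha$ once $D$ exceeds a constant that depends only on $\alpha$ and $\varepsilon$.

## 5 Estimation Accuracy

As in the two-stage procedure of Gunes and Bondell (2012), we may refit by least squares on $\hat S$. Condition (4) implies that $X_S$ has full column rank, since otherwise a smaller model would reproduce $X\beta$. On the event $\hat S=S$, the refitted estimator equals the least squares estimator of an oracle that knows $S$. This gives the following immediately.

**Corollary 3.** *Two-Stage Procedure: Under (4), let $e_n$ denote the right side of (5). The distributions of the refitted estimator and the oracle estimator differ by at most $e_n$ in total variation. The usual $t$ intervals and $F$ regions, computed as though $\hat S$ had been fixed in advance, have coverage at least their nominal level minus $e_n$.*

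## 6 Discussion

Under (4), selecting the sparsest member of a confidence set works for any method that produces a short list of models. For a fixed list length, the worst-case price is a square root in the error probability, up to logarithmic factors.

The results have several limitations. The constants were chosen to keep the proofs short and are too large to serve as practical defaults. We report no simulations. The rate $N\sqrt\delta$ requires the level to be matched to a bound on $\delta$, although Theorem 2 holds at every level for which (4) is satisfied. We have not found the best power of $N$ in that rate, which lies between $1/10$ and $1$. Finally, the proofs use normal errors, and generalized linear models would need a replacement for the rotation (2).

## Appendix

### A.1 Three Lemmas

Fix a comparable pair $(T,R)$. From (1) and $x_0\le1/2$,

$$a\ge10,\quad e^{-a}\le\frac{\varepsilon^2}{100},\quad m\ge\frac{8(d+a)}{\varepsilon^2},\quad v\le\varepsilon x_0\le\frac\varepsilon2,\quad\psi\le\varepsilon.\tag{6}$$

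In particular, $\gamma\le\varepsilon/40000$. Write $b=\|P_WU\|^2$, and call $U$ *regular* if $b\le\varepsilon x_0^2$. We use the Chernoff bounds

$$P(\chi_k^2>u)\le2^{k/2}e^{-u/4},\qquad P(\chi_k^2\le tk)\le(et)^{k/2}\quad(0<t<1).\tag{7}$$

**Lemma 1.** *Fix $y$, and let $u_0$ be a unit vector orthogonal to $\omega$ and to the columns of $X_T$. Then:*

1. $P\{u_0^TU\ge(1-5\varepsilon)v\}\le e^{-(1-10\varepsilon)a}$;
2. $P(u_0^TU\ge v)\ge\gamma$;
3. $P(|u_0^TU|\le\varepsilon v)\ge\varepsilon/2$;
4. $P(U\text{ is not regular})\le\gamma/4$.

*Proof.* The vector $U$ is uniform on the unit sphere of a space of dimension $m-1$. The spherical cap bound (Ball, 1997, Lemma 2.2) gives $P(u_0^TU\ge u)\le e^{-(m-1)u^2/2}$ for $0\le u<1$. Part 1 follows because $(1-5\varepsilon)^2(1-1/m)\ge1-10\varepsilon$.

The density of $u_0^TU$ is $c_m(1-u^2)^{(m-4)/2}$, where

$$c_m=\frac{\Gamma\{(m-1)/2\}}{\sqrt\pi\,\Gamma\{(m-2)/2\}}\ge\sqrt{\frac{m-3}{2\pi}}\ge0.3\sqrt m.$$

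For $|u|\le\varepsilon$, this density is at least $0.3\sqrt m\exp[-mu^2/\{2(1-\varepsilon^2)\}]$. Integration over $[v,(1+\varepsilon)v]$ gives at least

$$0.3\,\varepsilon\sqrt{2a}\,\exp\{-a(1+\varepsilon)/(1-\varepsilon)\}\ge\gamma,$$

which proves part 2. Integration over $|u|\le\varepsilon/\sqrt m$ gives at least $0.6\,\varepsilon e^{-\varepsilon^2}\ge\varepsilon/2$. Since $v\ge1/\sqrt m$, this proves part 3.

For part 4, write $U=G/\|G\|$, with $G$ standard normal in the same space. The variable $\|P_WG\|^2$ is stochastically at most $\chi_d^2$, and $\varepsilon x_0^2\ge40(d+a)/m$. By (6) and (7), the probability in question is at most

$$P\{\chi_d^2>10(d+a)\}+P(\chi_{m-1}^2<m/4)\le2e^{-2.5a}\le\gamma/4.\qquad\square$$

Define a flow on pairs $(y,U)$ by

$$\Gamma_s(y,U)=(y_s,\ -\omega\sin s+U\cos s).$$

Let $\nu$ be Lebesgue measure in $y$ times the uniform distribution of $U$ given $y$. Under $\nu$, given $P_Ty$ and $\rho$, the pair $(\omega,U)$ is a uniformly distributed orthonormal frame. Rotating such a frame within its own plane preserves its distribution. Hence $\Gamma_s$ preserves $\nu$. The flow depends on $T$ but not on $R$.

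**Lemma 2.** *Let $U$ be regular and $(1-\varepsilon)\psi\le s\le\psi$. Then $\psi(y)/2\le\psi(y_s)\le2\psi(y)$. If also $x\ge x_0$ and $U$ is sideways, then $A\{\Gamma_s(y,U)\}\ge(1-5\varepsilon)v$.*

*Proof.* Write $x_s,z_s,A_s$ for the values at $\Gamma_s(y,U)$, and let $\bar x=\max(x,x_0)$. Expanding (2) gives

$$z_s^2=z^2+zxA\sin2s+(x^2-b)\sin^2s.\tag{8}$$

Since $\bar xs\le vz$ and $b\le\bar x^2$, it follows that $|z_s^2-z^2|\le(2v+v^2)z^2$. Hence $|z_s-z|\le\varepsilon z$. Also,

$$|x_s-x|\le x(1-\cos s)+\sqrt b\,\sin s\le\varepsilon\bar x.$$

These two bounds prove the first claim.

By (8), the derivative of $z_s^2$ at zero is $2zxA$. By the flow property, its derivative at $s$ is $2z_sx_sA_s$. Under the additional assumptions, therefore,

$$\begin{aligned}z_sx_sA_s&=zxA\cos2s+\tfrac12(x^2-b)\sin2s\\&\ge-\varepsilon vzx+(1-\varepsilon)(1-\varepsilon^2)x^2s\ \ge\ (1-3\varepsilon)vzx.\end{aligned}$$

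Since $z_sx_s\le(1+\varepsilon)^2zx$, the second claim follows. $\square$

Let $f$ be the density of $Y$. The next lemma transfers probability from a response to its perturbations.

**Lemma 3.** *Let $E$ be a measurable set of responses and $F$ a measurable set of pairs. Let $c>0$ and $h\in\mathbb R$. Suppose that for each $y\in E$, with probability at least $c$ over $(U,s)$,*

$$U\text{ is regular},\qquad\Gamma_s(y,U)\in F,\qquad f(y_s)\ge e^hf(y).$$

*Then*

$$P(Y\in E)\le\frac{4e^{-h}}{c\,\varepsilon}\,P\{(Y,U)\in F\}.$$

*Proof.* The density of $s$ is $1/\{\varepsilon\psi(y)\}$. When $U$ is regular, Lemma 2 shows that this density is at most $2/\{\varepsilon\psi(y_s)\}$, and that $s\le2\psi(y_s)$. Hence

$$c\,P(Y\in E)\le e^{-h}\int_0^\infty\!\!\int f(y_s)\,1_F\{\Gamma_s(y,U)\}\,\frac{2\cdot1\{s\le2\psi(y_s)\}}{\varepsilon\psi(y_s)}\,d\nu\,ds.$$

For each fixed $s$, invariance of $\nu$ lets us replace $\Gamma_s(y,U)$ by $(y,U)$ in the inner integral. Integrating over $s$ then gives $4\varepsilon^{-1}e^{-h}\int f\,1_F\,d\nu$. $\square$

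To allow for Monte Carlo error, we prove the theorems with a margin in the thresholds. Say that $R$ *weakly rejects* $T$ if $\pi_0>\gamma/8$, or if $x\ge x_0$ and $\pi_1\ge1/5$. Say that it *strongly rejects* $T$ if $\pi_0>\gamma/2$, or if $x\ge x_0$ and $\pi_1>1/3$. Strong rejection implies (3), and (3) implies weak rejection.

### A.2 Proof of Theorem 1

We bound the probability that $S$ is unlisted or is weakly rejected by some comparable rival. If there is no comparable rival, this probability is $\delta$. Otherwise take $T=S$ in Appendix A.1. Then $f(y_s)=f(y)$, so the flow preserves the distribution of $(Y,U)$.

*Rejection through $\pi_0$.* Define

$$M=\sup_{t>0}\frac1t\int_0^t1\{S\notin\mathcal M(Y_s)\}\,ds.$$

The maximal ergodic theorem (Petersen, 1983) states that, for a probability-preserving flow and an integrable $g\ge0$, the supremum of the forward time averages of $g$ exceeds $u$ with probability at most $Eg/u$. Thus $P(M>u)\le\delta/u$.

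For every rival, $\pi_0(Y)\le E(M\mid Y)/\varepsilon$. Put $\theta=\varepsilon\gamma/16$. If $\pi_0>\gamma/8$ for some rival, then $E\{(M-\theta)_+\mid Y\}>\theta$. By Markov's inequality, this has probability at most

$$\frac1\theta\int_\theta^1\frac\delta u\,du=\frac{\delta\log(1/\theta)}\theta\le35\,a\,\varepsilon^{-2}e^{(1+3\varepsilon)a}\,\delta.\tag{9}$$

Here we used $\log(1/\theta)\le2.15a$, which follows from (6).

*Rejection through $\pi_1$.* Fix a comparable rival $R$, and let $E_R=\{x\ge x_0,\ \pi_1\ge1/5\}$. For $y\in E_R$, consider the event that $U$ is sideways and regular and that $R\in\mathcal M(y_s)$. By Lemma 1, it has probability at least $\varepsilon/10-\gamma/4\ge\varepsilon/12$.

By Lemma 2, we may apply Lemma 3 with $h=0$ and

$$F=\{R\in\mathcal M(y),\ A\ge(1-5\varepsilon)v\}.$$

Part 1 of Lemma 1, used conditionally on $Y$, then gives

$$P(Y\in E_R)\le48\,\varepsilon^{-2}e^{-(1-10\varepsilon)a}\,P\{R\in\mathcal M(Y)\}.$$

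The probabilities on the right sum to at most $N$. By (1), the total over all rivals is at most $\alpha/2$. Adding (9) and the probability $\delta$ that $S$ is unlisted proves the theorem. $\square$

### A.3 Proof of Theorem 2

Fix $T\ne S$ with $|T|\le q$, and take the rival to be $R=S$. The vector $\mu=(I-P_T)X\beta$ lies in $W$, and it is nonzero by (4). Thus $1\le d\le|S\setminus T|\le q$. Since $m\ge n-q$, condition (4) makes the pair comparable and gives $m\ge2n/3$.

Let $E_T$ be the set of responses at which $S$ does not strongly reject $T$. If $S\in\mathcal C$ and $\hat S\ne S$, then $Y\in E_T$ for some such $T$.

*Step 1: the change in likelihood.* Let $\mu_1=\mu-(\mu^T\omega)\omega$. Since $\mu\in W$, we have $|\mu^T\omega|\le x\|\mu\|$. Therefore

$$\|\mu_1\|\ge z\|\mu\|,\qquad\mu^T\omega\le\|\mu_1\|\,x/z.$$

Define

$$V=\frac{\mu_1^TU}{\|\mu_1\|},\qquad H=H(y)=\frac{\rho\|\mu_1\|\psi v}{2\sigma^2}.$$

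The perturbation preserves $\|y\|$, and $sx/z\le v$. Hence

$$\begin{aligned}\log\frac{f(y_s)}{f(y)}&=\frac\rho{\sigma^2}\left\{\|\mu_1\|V\sin s-(1-\cos s)\,\mu^T\omega\right\}\\&\ge\frac{\rho\|\mu_1\|}{\sigma^2}\left(V\sin s-\frac{sv}2\right).\end{aligned}$$

Since $(1-\varepsilon)\psi\le s\le\psi\le\varepsilon$, we obtain

$$\log\frac{f(y_s)}{f(y)}\ge\begin{cases}-H&\text{if }V\ge0,\\(1-2\varepsilon)H&\text{if }V\ge v.\end{cases}\tag{10}$$

We now divide $E_T$ into three parts.

*Step 2: $H\ge2a$.* Here some perturbations make the data far more likely while keeping $T$ on the list. On $E_T$ we have $\pi_0\le\gamma/2$. By Lemma 1, the event that $V\ge v$, $U$ is regular and $T\in\mathcal M(y_s)$ has probability at least $\gamma-\gamma/4-\gamma/2=\gamma/4$.

Apply Lemma 3 with $h=2(1-2\varepsilon)a$ and $F=\{T\in\mathcal M(y)\}$. This gives

$$P(Y\in E_T,\ H\ge2a)\le16\,\varepsilon^{-2}e^{-(1-7\varepsilon)a}\,P\{T\in\mathcal M(Y)\}.$$

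By (1), the sum over $T$ is at most $\alpha/4$.

*Step 3: $H<2a$ and $x\ge x_0$.* Here some perturbations make the method fail, at a limited cost in likelihood. On this part of $E_T$ we have $\pi_1\le1/3$. The distribution of a sideways $U$ is symmetric about zero, so $V\ge0$ with conditional probability at least $1/2$. Given that $U$ is sideways, the event $\{V\ge0,\ S\notin\mathcal M(y_s)\}$ therefore has probability at least $1/6$.

Require in addition that $U$ be regular and that $T\in\mathcal M(y_s)$. The unconditional probability that $U$ is sideways and all these conditions hold is at least $\varepsilon/12-3\gamma/4\ge\varepsilon/14$.

By (10) and Lemma 2, we may apply Lemma 3 with $h=-2a$ and

$$F=\{T\in\mathcal M(y),\ S\notin\mathcal M(y),\ A\ge(1-5\varepsilon)v\}.$$

Together with part 1 of Lemma 1, this gives

$$P(Y\in E_T,\ H<2a,\ x\ge x_0)\le56\,\varepsilon^{-2}e^{(1+10\varepsilon)a}\,P\{T\in\mathcal M(Y),\ S\notin\mathcal M(Y)\}.$$

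The sum over $T$ is at most $N\Lambda\delta$.

*Step 4: $H<2a$ and $x<x_0$.* Put $t=e^{-2}(p+1)^{-3q/n}$. The variable $\rho^2/\sigma^2$ is stochastically at least $\chi_m^2$. By (7) and $m\ge2n/3$,

$$P(\rho^2<t\sigma^2m)\le e^{-n/3}(p+1)^{-q}.$$

There are at most $(p+1)^q$ models $T$. So, outside an event of probability at most $e^{-n/3}\le\alpha/4$, all of them satisfy $\rho^2\ge t\sigma^2m$.

Suppose that this holds and that $x<x_0$. Then $z^2\ge3/4$ and $\psi=vz/x_0$, so

$$H\ge\frac{3a\rho\|\mu\|}{4\sigma^2mx_0}.$$

Using $d+a\le1.1\,a\,|S\setminus T|$ and (4), we find

$$\frac{H^2}{a^2}\ge\frac9{32}\cdot\frac{t\varepsilon^2\|\mu\|^2}{\sigma^2(d+a)}\ge\frac9{32}\cdot\frac{120}{1.1\,e^2}>4.$$

Hence the third part of $E_T$ can occur only on the exceptional event.

Adding the bounds from Steps 2–4 to that of Theorem 1 gives (5). $\square$

### A.4 Corollaries and Monte Carlo Error

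For Corollary 1, the choice $\varepsilon=1/(20\ell)$ gives $a=O(\ell)$ and $\varepsilon a=O(1)$. Thus

$$\Lambda=6000\,\varepsilon^{-4}e^{20\varepsilon a}N/\alpha=O(\ell^4N/\alpha),\qquad N+a=O(\ell N).$$

The stated conditions imply (4), and the first bound follows from (5). The second follows because $\ell\le\log(e/\delta_0)$ when $\alpha=N\sqrt{\delta_0}$.

For Corollary 2, $\varepsilon$ is fixed and $a=O\{\log(eN/\alpha_n)\}$, so (4) eventually holds. Since $(1+10\varepsilon)/(1-10\varepsilon)\le1+40\varepsilon$, we have $(N+a)\Lambda=O\{N(N/\alpha_n)^{1+41\varepsilon}\}$. Now apply (5).

For the claim in Section 2.3, condition on $Y$. Suppose that $\pi_0\le\gamma/8$ or $\pi_0>\gamma/2$. By the binomial Chernoff bounds, its estimate falls on the other side of $\gamma/4$ with probability at most $e^{-B\gamma/24}$. Suppose that $\pi_1<1/5$ or $\pi_1>1/3$. By Hoeffding's inequality, its estimate falls on the other side of $1/4$ with probability at most $e^{-B/200}\le e^{-B\gamma/24}$.

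Outside an event of probability $2N^2e^{-B\gamma/24}$, therefore, every strong rejection among listed pairs is made, and every rejection that is made is a weak rejection. The proofs above use only these two properties.

### A.5 Proof of Theorem 3

Take $\tau=1$ in part (b). Choose $c>0$ with $p\,\Phi(-c)=\tau$, and let $\Delta_p=2c$. Define $w_j=2c(X_j^TY-c)$ for $j\in S$, and $w_j=-2c(X_j^TY-c)$ otherwise. The $w_j$ are independent $N(2c^2,4c^2)$ variables, and their absolute values are observable.

The model $T_0=\{j:X_j^TY>c\}$ is wrong about predictor $j$ exactly when $w_j<0$. Under the uniform prior on $\{0,\Delta_p\}^p$, it is the Bayes rule for exact selection. Every procedure therefore has, for some $\beta$, error probability at least

$$1-(1-\tau/p)^p\ge1-e^{-\tau}\ge\tau/2.$$

The hazard function of the standard normal distribution is increasing, and its value at $c$ lies between $c$ and $c+1/c$. Hence, for $t\ge0$,

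$$P(w_j<-t)\le\frac\tau p\,e^{-t/2},\qquad P(w_j<t)\le\frac\tau p\,e^{t(1+c^{-2})/2}.\tag{11}$$

(a) List $T_0$ and the model obtained from it by switching the predictor with the smallest $|w_j|$. This is the device used in Wagner decoding of a parity check (Silverman and Balser, 1954). The list can miss $S$ only if $w_j<0$ and $w_i<|w_j|$ for some $i\ne j$.

By (11), given $w_j<0$, the variable $|w_j|$ is stochastically at most an exponential variable with mean 2. Thus

$$\delta\le\tau\int_0^\infty\tfrac12e^{-t/2}\min\{1,\ \tau e^{t(1+c^{-2})/2}\}\,dt.$$

As $p\to\infty$, the right side tends to $\tau^2\{1+\log(1/\tau)\}$ by dominated convergence. This proves (a).

(b) Give a set $G$ of predictors the cost $k(G)=\sum_{j\in G}|w_j|$. List the symmetric differences $T_0\triangle G$ for the $N$ cheapest sets $G$. The true model corresponds to the cost $k_*=\sum_j\max(-w_j,0)$. By (11),

$$Ee^{k_*/4}\le(1+1/p)^p\le e.$$

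The density $g$ of $w_j$ satisfies $e^{-w}g(w)=g(-w)$, so $Ee^{-|w_j|}\le2P(w_j<0)=2/p$. Therefore

$$E\sum_Ge^{-k(G)}=\left(1+Ee^{-|w_1|}\right)^p\le e^2.$$

For any $h$, a miss implies that $k_*>h$ or that more than $N$ sets have cost at most $h$. Markov's inequality gives $\delta\le e^{1-h/4}+e^{2+h}/N$. Taking $e^h=N^{4/5}$ proves (b). $\square$

### A.6 Proof of Theorem 4

Let $L_j=\exp(DX_j^TY-D^2/2)$. Consider two experiments, each of which produces a list $\{\emptyset,\{J\}\}$.

In the first, $J$ is uniform on $\{1,\dots,p\}$, the only nonzero coefficient is $\beta_J=D$, and the method returns this list whatever the data. In the second, $\beta=0$, and $J$ is drawn with probabilities proportional to the $L_j$, using an independent random seed. Each experiment is a mixture of problems with a deterministic method and $\delta=0$.

The likelihood ratio of $(Y,J)$ in the first experiment to that in the second is $\bar L=p^{-1}\sum_jL_j$. Under $\beta=0$, it has mean one and variance $(e^{D^2}-1)/p$. The total variation distance between the experiments is therefore at most $e^{D^2/2}/(2\sqrt p)$.

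A passive rule sees only $(Y,J)$. It must return $\{J\}$ in the first experiment and $\emptyset$ in the second, so its two error probabilities sum to at least one minus this distance. Some component of one of the two mixtures has the stated error probability. $\square$

## References

Ball, K. (1997), "An Elementary Introduction to Modern Convex Geometry," in *Flavors of Geometry*, Cambridge University Press, 1–58.

Besag, J. and Clifford, P. (1989), "Generalized Monte Carlo Significance Tests," *Biometrika*, 76, 633–642.

Chen, J. and Chen, Z. (2008), "Extended Bayesian Information Criteria for Model Selection with Large Model Spaces," *Biometrika*, 95, 759–771.

Chichignoud, M., Lederer, J., and Wainwright, M. J. (2016), "A Practical Scheme and Fast Algorithm to Tune the Lasso with Optimality Guarantees," *Journal of Machine Learning Research*, 17.

Chikina, M., Frieze, A., and Pegden, W. (2017), "Assessing Significance in a Markov Chain without Mixing," *Proceedings of the National Academy of Sciences*, 114, 2860–2864.

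Fan, J. and Li, R. (2001), "Variable Selection via Nonconcave Penalized Likelihood and its Oracle Properties," *Journal of the American Statistical Association*, 96, 1348–1360.

Fan, Y. and Tang, C. Y. (2013), "Tuning Parameter Selection in High Dimensional Penalized Likelihood," *Journal of the Royal Statistical Society B*, 75, 531–552.

Ferrari, D. and Yang, Y. (2015), "Confidence Sets for Model Selection by F-Testing," *Statistica Sinica*, 25, 1637–1658.

Gunes, F. and Bondell, H. D. (2012), "A Confidence Region Approach to Tuning for Variable Selection," *Journal of Computational and Graphical Statistics*, 21, 295–314.

Langsrud, Ø. (2005), "Rotation Tests," *Statistics and Computing*, 15, 53–60.

Lee, J. D., Sun, D. L., Sun, Y., and Taylor, J. E. (2016), "Exact Post-Selection Inference, with Application to the Lasso," *Annals of Statistics*, 44, 907–927.

Luo, X., Stefanski, L. A., and Boos, D. D. (2006), "Tuning Variable Selection Procedures by Adding Noise," *Technometrics*, 48, 165–175.

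Meinshausen, N. and Bühlmann, P. (2010), "Stability Selection," *Journal of the Royal Statistical Society B*, 72, 417–473.

Pernice, F., Sprumont, O., and Wootters, M. (2025), "List-Decoding Capacity Implies Capacity on the q-ary Symmetric Channel," *Proceedings of the ACM Symposium on Theory of Computing*.

Petersen, K. (1983), *Ergodic Theory*, Cambridge University Press.

Rasines, D. G. and Young, G. A. (2023), "Splitting Strategies for Post-Selection Inference," *Biometrika*, 110, 597–614.

Sardy, S., van Cutsem, M., and van de Geer, S. (2026), "The Pivotal Information Criterion," arXiv:2603.04172.

Shah, R. D. and Bühlmann, P. (2018), "Goodness-of-Fit Tests for High Dimensional Linear Models," *Journal of the Royal Statistical Society B*, 80, 113–135.

Shen, X., Pan, W., and Zhu, Y. (2012), "Likelihood-Based Selection and Sharp Parameter Estimation," *Journal of the American Statistical Association*, 107, 223–232.

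Silverman, R. A. and Balser, M. (1954), "Coding for Constant-Data-Rate Systems, Part I," *Proceedings of the IRE*, 42, 1428–1435.

Sood, A. (2025), "Powerful Rank Verification for Multivariate Gaussian Data with Any Covariance Structure," arXiv:2503.01065.

Sun, W., Wang, J., and Fang, Y. (2013), "Consistent Selection of Tuning Parameters via Variable Selection Stability," *Journal of Machine Learning Research*, 14, 3419–3440.

Tibshirani, R. (1996), "Regression Shrinkage and Selection via the Lasso," *Journal of the Royal Statistical Society B*, 58, 267–288.

Wang, H., Li, B., and Leng, C. (2009), "Shrinkage Tuning Parameter Selection with a Diverging Number of Parameters," *Journal of the Royal Statistical Society B*, 71, 671–683.

Wasserman, L. and Roeder, K. (2009), "High-Dimensional Variable Selection," *Annals of Statistics*, 37, 2178–2201.

Zhang, Y., Liu, W., and Yang, Y. (2026), "A Unified Descriptive-Complexity Framework for Model Selection under Correlated Designs," arXiv:2608.26618.

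Zou, H. (2006), "The Adaptive Lasso and Its Oracle Properties," *Journal of the American Statistical Association*, 101, 1418–1429.
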